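\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sy}{\mathbb S}
\newcommand{\tO}{\tilde O}

\begin{document}
\title{Variability Replaces Separability: Identifiability and\\ a Polynomial-Time Convex Model for NMF without Pure Pixels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonnegative matrix factorization (NMF) describes data points as mixtures of $r$ basis vectors. In applications such as hyperspectral unmixing, the basis vectors vary from one data point to the next. Smooth separable NMF treats this variability as a small perturbation, to be averaged out over many pure data points. In this work, we show that variability itself identifies the basis vectors, so that pure data points are not needed. We use the standard normal compositional model, in which the covariances of the basis vectors, the noise covariance and the law of the mixing weights are all unknown. We prove that this model is identifiable under a rank condition that holds generically in dimension at least $6r$. The variability may be arbitrarily large, and the weights may be confined to an arbitrarily small open subset of the simplex. We then propose a convex self-dictionary model that recovers the basis vectors from $n$ data points at the rate $n^{-1/2}$. In dimension of order $r^2$, and under explicit conditioning assumptions, its running time and sample size are polynomial in all parameters, including $r$. Finally, when the data come in regions with different mixing statistics, we show that the same method works without Gaussianity, even for variability of rank one.
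\end{abstract}

\section{Introduction}

Let the columns of $M\in\R^{m\times n}$ be $n$ data points. Nonnegative matrix factorization (NMF), in its simplex-structured form, looks for $W\in\R^{m\times r}$ and a column-stochastic $H\in\R_+^{r\times n}$ with $M\approx WH$. In hyperspectral unmixing, the data points are pixels, the columns of $W$ are the spectra of $r$ materials, and $H$ contains their abundances.

Any simplex that encloses the data gives such a factorization, so further information is needed to determine $W$. The usual guarantees take it from $H$. They assume that every material has a pure pixel (separability)~\cite{AGKM}, that the abundances spread to the boundary of the simplex (sufficient scattering)~\cite{Fu}, or that they follow a prescribed law such as the uniform one~\cite{AGR,PRISM}.

A second difficulty is that a material does not have the same spectrum in every pixel~\cite{Borsoi}. This variability is a main motivation for smooth separable NMF (SSNMF)~\cite{BK,NGK}, which asks for many pure pixels per material and aggregates them. Pan, Leplat, Ng and Gillis~\cite{Pan} gave a convex self-dictionary model for SSNMF. They seek estimates that improve as more pixels are averaged, but their guarantee requires the variability to shrink as the number of pure pixels grows.

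It is therefore natural to ask whether $W$ can be estimated consistently and efficiently under variability of fixed size. We show that it can, and that pure pixels can be dispensed with. The reason is that an abundance $h_t$ enters the mean of a pixel linearly and its covariance through $h_t^2$. Changing the enclosing simplex preserves the first relation, but it creates cross terms $h_ah_b$ in the second.

\paragraph{Contribution and outline}
We obtain the following results.
\begin{enumerate}
\item For $r\ge3$, the normal compositional model is identifiable whenever the covariances of the materials are sufficiently different and the abundances do not lie on a quadric (Theorem~\ref{th:ident}). This covers $W$, all covariances, and the law of the abundances.
\item For $r\ge4$, a convex model followed by an eigendecomposition estimates $W$ from i.i.d.\ pixels with error $K^C/\sqrt n$ (Theorem~\ref{th:main}). Here $K$ bounds the dimension and the conditioning, and $C$ is a universal constant. The only inputs are $M$ and $r$.
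\item For $r\geq 3$, the same bound holds for deterministic abundances and non-Gaussian variability, provided the pixels come in regions with sufficiently different abundance statistics (also Theorem~\ref{th:main}).
\end{enumerate}
Section~\ref{sec:models} presents the model, reviews earlier work and proves identifiability. Section~\ref{sec:convex} introduces and analyzes the convex model. Section~\ref{sec:algo} extracts $W$ from its solution.

\paragraph{Notation}
We write $e$ for the all-ones vector, $e_i$ for the unit vectors, and $\Sy^m$ for the symmetric $m\times m$ matrices with the Frobenius inner product. For a linear map $A$, we write $\ran A$, $A^*$, $A^\dagger$, $\|A\|$ and $\sigma_i(A)$ for its range, adjoint, pseudoinverse, operator norm and $i$th largest singular value. We set $\sigma_{\min}(A)=\min_{\|x\|=1}\|Ax\|$. The orthogonal projector onto a subspace $V$ is $P_V$. A \emph{form} is a homogeneous polynomial, and the norm of a polynomial is the Euclidean norm of its coefficients. \emph{Generic} means outside a proper algebraic subset.

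\section{Smooth Separable and Compositional NMF}\label{sec:models}

We prepend a constant entry $1$ to each pixel, so there are $m-1$ spectral bands. Accordingly, in every model below, the first row of $W=[w_1,\dots,w_r]$ is $e^\top$ and all covariance matrices have a zero first row and column.

\begin{assumption}\label{as:ncm}
The columns $x_1,\dots,x_n$ of $M$ are independent copies of
\begin{equation}\label{eq:model}
x=\sum_{t=1}^r h_t\,(w_t+z_t)+z_0 .
\end{equation}
The vector $h$ has a law $\pi$ on the simplex $\{h\ge0,\ e^\top h=1\}$, we have $z_t\sim\mathcal N(0,\Sigma_t)$ for $0\le t\le r$, and $h,z_0,\dots,z_r$ are independent. Moreover, $\rank W=r$.
\end{assumption}

Here $z_t$ is the variability of material $t$, and $z_0$ is the sensor noise. Throughout, we use
\[
Y=\ran W,\qquad h_0=e^\top h,\qquad s=(h_0^2,h_1^2,\dots,h_r^2),\qquad \Sigma(c)=\sum_{t=0}^rc_t\Sigma_t .
\]
Given $h$, the pixel $x$ has law $\mathcal N(Wh,\Sigma(s))$. We call $\pi$ \emph{$d$-nondegenerate} if no nonzero form of degree at most $d$ vanishes on its support. This holds for every $d$ if the support contains a relatively open subset of the simplex. It also holds if the support contains $\binom{r+d-1}{d}$ generic points.

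\subsection{Smooth Separable NMF (SSNMF)}

SSNMF writes $M=WH+N$ and assumes that $p_t\ge1$ columns of $H$ equal $e_t$, for each $t$. Let $\beta<1$ bound the entries of the other columns. Let $\kappa$ be the least $\ell_1$ distance from a column of $W$ to the cone generated by the others. Theorem~4 of~\cite{Pan} states that a convex self-dictionary model with a squared $\ell_2$ objective finds all pure pixels when
\[
\max_j\|N(:,j)\|_1<\frac{\kappa(1-\beta)}{18\,(\max_tp_t)^2\sum_t1/p_t}.
\]
Averaging them reduces independent noise by a factor $\sqrt{p_t}$. The latent polytope algorithms of~\cite{BK,BKK} tolerate large noise in individual pixels. However, their guarantees are governed by $\|N\|/\sqrt{\min_tp_t}$, which does not tend to zero with $n$ in the model~\eqref{eq:model}.

\subsection{The Normal Compositional Model (NCM)}

Equation~\eqref{eq:model} is the normal compositional model~\cite{Stein}, with additive noise. It is usually fitted by expectation-maximization, sampling or variational inference; see~\cite{Eches,Borsoi,Li}. Related mixed membership models appear in statistics~\cite{Marco}.

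The closest work on identifiability that we know of is by Dharmawan and Chin~\cite{DC}. They study identifiability and resolution limits for a graded Gaussian mixture model that has the NCM among its instances. We have seen only part of that paper, and we claim no priority for the ambiguities in Example~\ref{ex:nonunique}. On the algorithmic side, if every pixel is pure, as in orthogonal NMF, the NCM is a finite Gaussian mixture. Ge, Huang and Kakade~\cite{GHK} learn randomly perturbed mixtures of this kind in polynomial time in dimension of order $r^2$. For general $\pi$ the mixture has infinitely many components, and we are not aware of an earlier polynomial-time guarantee.

Some condition on the covariances is necessary.

\begin{example}\label{ex:nonunique}
Suppose that $\Sigma_1=\Sigma_2$ and that $h_1,h_2$ are bounded away from zero. For small $\theta$, put $\alpha_\pm=\cos\theta\pm\sin\theta$. Define $h'=Bh$ by changing two entries:
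\[
h_1'=\alpha_+(h_1\cos\theta+h_2\sin\theta),\qquad h_2'=\alpha_-(h_2\cos\theta-h_1\sin\theta).
\]
Then $h'$ lies in the simplex. Taking $W'=WB^{-1}$, $\Sigma_1'=\Sigma_1/\alpha_+^2$ and $\Sigma_2'=\Sigma_1/\alpha_-^2$ gives the same law for $x$.

The case $r=2$ is ambiguous even with different covariances, because $h_0^2,h_1^2,h_2^2$ then span all quadratic forms. If the three covariances are positive definite on the bands, any slightly longer segment explains the data equally well.
\end{example}

\subsection{Identifiability of the NCM}

We need a known fact on locally linearly dependent operators; see~\cite{BS}. We include its short proof.

\begin{lemma}\label{lem:lld}
Suppose that every nontrivial linear combination of the matrices $A_1,\dots,A_d$ has rank at least $d$. Then $A_1u,\dots,A_du$ are linearly independent for generic $u$. In particular, if the $A_i$ are symmetric, the image of $u\mapsto(u^\top A_iu)_{i=1}^d$ has nonempty interior.
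\end{lemma}
\begin{proof}
Choose $u$ so that $V=\spn\{A_iu\}$ has maximal dimension. Suppose that $\dim V<d$, so that $Au=0$ for a nontrivial combination $A$. Since $\rank A\ge d$, there is $v$ with $Av\notin V$. For small $\tau\ne0$, the span of the vectors $A_i(u+\tau v)$ contains $Av$ and a small perturbation of a basis of $V$. This contradicts maximality. The last claim follows because the quadratic map is a submersion at $u$.
\end{proof}

\begin{theorem}\label{th:ident}
Let Assumption~\ref{as:ncm} hold with $r\ge3$ and with $\pi$ $2$-nondegenerate. Suppose that every nontrivial linear combination of $\Sigma_1,\dots,\Sigma_r$, restricted as a quadratic form to $Y^\perp$, has rank greater than $4r$. Then any model of the form~\eqref{eq:model} with at most $r$ materials and the same law of $x$ has the same $W$, $\Sigma_0,\dots,\Sigma_r$ and $\pi$, up to a relabeling of the materials.
\end{theorem}

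There is no condition on $\Sigma_0$, and no rank or nondegeneracy condition on the competing model.

\begin{proof}
Mark the competing model with primes, and pad it with unused materials so that it has exactly $r$. Put
\[
\Phi(u)=\E \exp(u^\top x),\quad q_t(u)=\tfrac12u^\top\Sigma_tu,\quad \bar q=(q_1,\dots,q_r),\quad\bar s=(h_1^2,\dots,h_r^2),
\]
and $F(\xi)=\log\E\exp(\xi^\top\bar s)$. The forms $h_0^2,\dots,h_r^2$ are linearly independent, so by nondegeneracy $\bar s$ is not supported on an affine hyperplane. Hence $\nabla^2F\succ0$, and $\nabla F$ is injective and open. For $u\in Y^\perp$,
\begin{align}
\log\Phi(u)&=q_0(u)+F(\bar q(u)),\label{eq:cgf}\\
\tfrac12\big(\nabla\Phi(u)+\nabla\Phi(-u)\big)&=\E\big[Wh\,\exp\big(q_0(u)+\bar s^\top\bar q(u)\big)\big].\label{eq:even}
\end{align}
We use two elementary facts. Restricting a quadratic form to a subspace of codimension $j$ lowers its rank by at most $2j$. A compactly supported signed measure is determined by its Laplace transform on any nonempty open set.

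\emph{Step 1: the span of $W$.} Let $Y'=\ran W'$ and $v\in(Y')^\perp$. For $u\in Y^\perp\cap(Y')^\perp$, the vector~\eqref{eq:even} lies in $Y'$, by the same formula for the competing model. By Lemma~\ref{lem:lld}, the image of this subspace under $\bar q$ has nonempty interior. Hence $\E[v^\top Wh\mid\bar s]=0$. Since $h\ge0$, it is a function of $\bar s$, so $v^\top Wh=0$ almost surely. Nondegeneracy gives $W^\top v=0$. Thus $Y\subseteq Y'$, and $Y=Y'$ by dimension.

\emph{Step 2: the span of the covariances.} Let $S_t,S_t'$ be the matrices of $\Sigma_t,\Sigma_t'$ restricted to $Y^\perp$. By~\eqref{eq:cgf}, the Hessian of $\log\Phi$ on $Y^\perp$ is
\[
S_0+\sum_{t=1}^r\partial_tF(\bar q(u))\,S_t+(\text{a matrix of rank at most }r),
\]
and similarly with primes. Suppose that $u,v\in Y^\perp$ satisfy $\bar q'(u)=\bar q'(v)$. Subtracting the Hessians at $u$ and $v$ in both models shows that
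$\sum_t[\partial_tF(\bar q(u))-\partial_tF(\bar q(v))]S_t$
has rank at most $4r$. Its coefficients therefore vanish, so $\bar q(u)=\bar q(v)$.

Thus $\bar q$ is constant on the fibers of $\bar q'$. At a generic $u$, the constant rank theorem gives $\spn\{S_tu\}_{t\ge1}\subseteq\spn\{S_t'u\}_{t\ge1}$. The first space has dimension $r$ by Lemma~\ref{lem:lld}, so the two are equal.

Fix $i\ge1$. The vectors $S_i'u,S_1u,\dots,S_ru$ are generically dependent. By Lemma~\ref{lem:lld}, a nontrivial combination of these $r+1$ matrices has rank at most $r$. It must involve $S_i'$, so we can write it as $D=S_i'-\sum_{t\ge1}c_tS_t$. Let $\Pi$ project onto $(\ran D)^\perp$. For generic $u$, the vectors $\Pi S_1u,\dots,\Pi S_ru$ are independent by Lemma~\ref{lem:lld}. Since $Du\in\spn\{S_tu\}_{t\geq1}$ and $\Pi Du=0$, we get $Du=0$. Hence $D=0$.

We conclude that $\bar q'=\Gamma^\top\bar q$ on $Y^\perp$ for an invertible matrix $\Gamma$. Comparing the quadratic terms of~\eqref{eq:cgf} in the two models gives $q_0'=q_0+\gamma^\top\bar q$ on $Y^\perp$, for some $\gamma\in\R^r$.

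\emph{Step 3: the vertices.} By~\eqref{eq:cgf}, $\gamma+\Gamma\bar s'$ has the same law as $\bar s$. Couple $h$ and $h'$ so that $\bar s=\gamma+\Gamma\bar s'$. Both $h$ and $h'$ are now functions of $\bar s$, so~\eqref{eq:even} gives $Wh=W'h'$ almost surely. Write $W=W'B$. Then $B$ is invertible, $e^\top B=e^\top$, and $h'=Bh$.

For each row $b^\top$ of $B$, the square $(b^\top h)^2$ is an entry of $\bar s'$. It therefore equals $\sum_{t=0}^rc_th_t^2$ almost surely, for some $c$. By nondegeneracy this is an identity of forms, so $b_ib_j=c_0$ for all $i\ne j$. Since $r\ge3$, either $b$ has a single nonzero entry or $b$ is a multiple of $e$.

Suppose that some row equals $\tau e^\top$. By invertibility, the other rows have single nonzero entries in $r-1$ distinct columns. The remaining column sums to one, so $\tau=1$. The other column sums then force those entries to vanish, a contradiction. Hence every row has a single nonzero entry, and $B$ is a permutation matrix. After relabeling, $W'=W$ and $h'=h$. It follows that $\pi'=\pi$, $\Gamma=I$ and $\gamma=0$.

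\emph{Step 4: the covariances.} Put $D_t=\Sigma_t-\Sigma_t'$ for $0\le t\le r$. We know that $u^\top D_tu=0$ on $Y^\perp$. Let $\omega(u)=(1,\nabla F(\bar q(u)))\in\R^{r+1}$. Comparing $\nabla\Phi$ in the two models gives $\sum_t\omega_t(u)D_tu=0$ for $u\in Y^\perp$.

Fix $v\in\R^m$, and consider the linear forms $\beta_t(u)=v^\top D_tu$ on $Y^\perp$. Differentiate $\sum_t\omega_t\beta_t=0$ at a point $u$ of their common kernel. This gives the relation $\sum_t\omega_t(u)\beta_t=0$ between linear forms. The kernel has codimension at most $r+1$ in $Y^\perp$. By Lemma~\ref{lem:lld} and the openness of $\nabla F$, the corresponding vectors $\omega(u)$ span $\R^{r+1}$. So all $\beta_t$ vanish, which means that $D_tY^\perp=0$. Comparing the full Hessians of $\Phi$ at $u\in Y^\perp$ now gives $\sum_t\omega_t(u)D_t=0$. Hence $D_t=0$ for all $t$.
\end{proof}

\begin{remark}
The rank condition holds for generic covariances when $m\ge6r$. Indeed, $e_1\notin Y^\perp$, so the restricted forms are generic. Since $\dim Y^\perp\ge5r$, the forms of rank at most $4r$ have codimension at least $\binom{r+1}2\ge r$. A generic $r$-dimensional space of forms meets them only at zero.
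\end{remark}

\section{Convex Model for the NCM and Recovery Guarantees}\label{sec:convex}

The proof of Theorem~\ref{th:ident} uses the whole law of $x$. We now give a method that uses moments of order at most ten, whatever the value of $r$.

From here on, $K$ is a number with $K\ge\max(m,\|W\|,\|W^\dagger\|,\max_t\|\Sigma_t\|)$. The letter $C$ denotes universal constants. We write $a\lesssim b$ for $a\le K^Cb$, and $\tO(b)$ for an object of norm $\lesssim b$. The algorithm does not use $K$.

\subsection{A Convex Model for the NCM}

The conditional second moment of a pixel is $\E[xx^\top\mid h]=R(hh^\top)$, where $R:\Sy^r\to\Sy^m$ is the linear map
\[
R(B)=WBW^\top+(e^\top Be)\,\Sigma_0+\sum_{t=1}^rB(t,t)\,\Sigma_t .
\]
Noise and variability cancel in $R(B)$ when $e^\top Be=0$ and $\diag(B)=0$. This suggests the spaces
\[
\mathcal Z=\{Z\in\Sy^m:\ \ran Z\subseteq Y,\ Z(1,1)=0\},\qquad
\mathcal H=\{WBW^\top\in\mathcal Z:\ \diag(B)=0\},
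\]
and the $r$-dimensional space $\mathcal G=\mathcal Z\cap\mathcal H^\perp$. Note that $(WBW^\top)(1,1)=e^\top Be$. Section~\ref{sec:algo} shows that $Y$ and $\mathcal G$ determine $W$.

As in~\cite{Pan}, we use the data as a dictionary and spread the weights with a squared $\ell_2$ penalty. Our dictionary consists of the matrices $x_jx_j^\top$. The weights may be negative, and they are linear in a feature vector $f_j\in\R^N$ attached to pixel $j$. For $c\in\R^N$, define
\[
\hat Tc=\frac1n\sum_{j=1}^n(c^\top f_j)\,x_jx_j^\top,\qquad \hat Lc=(\hat Tc)e_1=\frac1n\sum_{j=1}^n(c^\top f_j)\,x_j .
\]
Define $\hat T',\hat L'$ in the same way from a second family of features $f_j'$. The model is
\begin{equation}\label{eq:convex}
\begin{aligned}
\varphi_1(y)&=\min_{c,c'}\ \|y-\hat Lc\|^2+\|y-\hat L'c'\|^2+\tfrac1n\big(\|c\|^2+\|c'\|^2\big),\\
\varphi_2(Z)&=\min_c\ \|Z-\hat Tc\|_F^2+\tfrac1n\|c\|^2 .
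\end{aligned}
\end{equation}
These are ridge regressions, so $\varphi_1$ and $\varphi_2$ are explicit quadratic forms. Let $\hat Y$ be spanned by the $r$ lowest eigenvectors of $\varphi_1$. Define $\hat{\mathcal Z}$ as $\mathcal Z$, with $\hat Y$ in place of $Y$. Let $\hat{\mathcal G}$ be spanned by the $r$ highest eigenvectors of $\varphi_2$ restricted to $\hat{\mathcal Z}$.

\paragraph{Choice of the features}
For i.i.d.\ pixels, we choose $U,U'\in\R^{m\times k}$. The vectors $f_j$ and $f_j'$ list all monomials of degree at most $8$ in $U^\top x_j$ and in $U'^\top x_j$, respectively. Using moments on two small sets of coordinates follows the span-finding step of~\cite{GHK}. For $u\in\R^k$, we now write
\[
\ell(u)=W^\top Uu,\qquad q_t(u)=\tfrac12u^\top U^\top\Sigma_tUu,\qquad q=(q_0,\dots,q_r),
\]
and we set
\[
\Omega=[\,W,\ \Sigma_0U,\dots,\Sigma_rU,\ \Sigma_0U',\dots,\Sigma_rU'\,].
\]
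We analyze three settings. The first gives fully polynomial bounds.

\begin{assumption}\label{as:quant}
Assumption~\ref{as:ncm} holds, $r\ge4$, and
\begin{align}
\E\,\psi(h)^2&\ge\|\psi\|^2/K&&\text{for all forms $\psi$ of degree at most }6,\label{eq:mom}\\
\sigma_{320r^2}(\Sigma(c))&\ge\|c\|/K&&\text{for all }c\in\R^{r+1}.\label{eq:div}
\end{align}
We take $k=63r$ and draw $U,U'$ with independent standard Gaussian entries.
\end{assumption}

The second needs fewer bands, but its constants depend on the model.

\begin{assumption}\label{as:gen}
Assumption~\ref{as:ncm} holds, $r\ge4$, and $\pi$ is $6$-nondegenerate. The matrices $U,U'$ select two disjoint sets of $k=2r+1$ bands. The matrix $\Omega$ has full column rank. The forms $\ell_1,\dots,\ell_r,q_0,\dots,q_r$ have no common nonzero complex root, and the same holds for $U'$. We take $K$ sufficiently large in terms of the model.
\end{assumption}

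The third uses no Gaussianity. It is inspired by source separation from nonstationary variances~\cite{PC}, although the abundances here are dependent.

\begin{assumption}\label{as:reg}
We have $r\ge3$ and $\rank W=r$. Each pixel $x_j$ has the form~\eqref{eq:model} with a deterministic abundance vector $H(:,j)$, and the pixels are independent. Within each pixel, $z_0,\dots,z_r$ are centered and mutually uncorrelated, with covariances $\Sigma_t$ and $\E\|z_t\|^4\le K$. Moreover,
\[
\Big\|(I-P_Y)\sum_{t=1}^rc_t\Sigma_t\Big\|_F\ge\|c\|/K\quad\text{for all }c\in\R^r .
\]
We are given regions $\mathcal J_1,\dots,\mathcal J_N\subseteq\{1,\dots,n\}$ with $N\le K$. The matrices $B_i=\frac1n\sum_{j\in\mathcal J_i}H(:,j)H(:,j)^\top$ satisfy $\sum_i\langle B,B_i\rangle^2\ge\|B\|_F^2/K$ for all $B\in\Sy^r$. We take $f_j=f_j'=(\mathbf 1\{j\in\mathcal J_i\})_{i=1}^N$.
\end{assumption}

Section~\ref{sec:disc} shows when these assumptions hold.

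\subsection{Recovery Guarantees}

Let $T,T',L,L'$ be the expectations of $\hat T,\hat T',\hat L,\hat L'$ over the data. If the weights depended only on the abundances, the range of $T$ would lie in that of $R$. For i.i.d.\ pixels they also depend on the variability, and this dependence does not average out. The main task is to show that it can be cancelled for every admissible law $\pi$. The argument has three parts.
\begin{itemize}
\item Lemma~\ref{lem:stab} reduces recovery to four conditions on $T$ and $T'$.
\item Lemmas~\ref{lem:net}--\ref{lem:free} show that $\ell$ and $q$ can be treated as independent variables.
\item Lemmas~\ref{lem:stein} and~\ref{lem:cond} use this, and the nonnegativity of $h$, to verify the conditions.
\end{itemize}

\begin{lemma}\label{lem:stab}
Suppose that
\begin{itemize}
\item[(C1)] $R=TX=T'X'$ for linear maps $X,X'$ of norm $\lesssim1$;
\item[(C2)] $\dist(y,Y)\lesssim\dist(y,\ran L)+\dist(y,\ran L')$ for all $y\in\R^m$;
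\item[(C3)] $\dist(Z,\mathcal H)\lesssim\dist(Z,\ran T)$ for all $Z\in\mathcal Z$;
\item[(C4)] $\|\hat T-T\|+\|\hat T'-T'\|\lesssim n^{-1/2}$.
\end{itemize}
If $n\ge K^C$, then $\|P_{\hat Y}-P_Y\|+\|P_{\hat{\mathcal G}}-P_{\mathcal G}\|\lesssim n^{-1/2}$.
\end{lemma}
\begin{proof}
Let $\eta=n^{-1/2}$. Every $y\in Y$ equals $R(B)e_1$ with $B=\Diag(W^\dagger y)$. By (C1) and (C4), $\sqrt{\varphi_1(y)}\lesssim\eta\|y\|$ on $Y$. By the Courant--Fischer theorem, the same bound holds on $\hat Y$.

On the other hand, $\|y-Lc\|\lesssim\|y-\hat Lc\|+\eta\|c\|$ for all $y$ and $c$, and similarly for $L'$. So (C2) gives $\dist(y,Y)\lesssim\sqrt{\varphi_1(y)}$ for all $y$. Every unit vector of $\hat Y$ is thus within $\tO(\eta)$ of $Y$. The dimensions agree, so $\|P_{\hat Y}-P_Y\|\lesssim\eta$.

Put $a_0=P_Ye_1$. Since $a_0^\top w_1=1$, we have $\|a_0\|\ge1/K$. The formula
\[
P_{\mathcal Z}Z=P_YZP_Y-(a_0^\top Za_0)\,a_0a_0^\top/\|a_0\|^4
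\]
then gives $\|P_{\hat{\mathcal Z}}-P_{\mathcal Z}\|\lesssim\eta$. Each $WBW^\top\in\mathcal H$ equals $R(B)$. Hence $\sqrt{\varphi_2(Z)}\lesssim\eta\|Z\|_F$ on $P_{\hat{\mathcal Z}}\mathcal H$, which has the same dimension as $\mathcal H$. By (C3) and (C4), $\dist(Z,\mathcal H)\lesssim\sqrt{\varphi_2(Z)}+\eta\|Z\|_F$ on $\hat{\mathcal Z}$. As before, the $\dim\mathcal H$ lowest eigenvectors span a space within $\tO(\eta)$ of $\mathcal H$. Its orthogonal complement in $\hat{\mathcal Z}$ is $\hat{\mathcal G}$, which proves the claim.
\end{proof}

The next lemma is a standard net argument.

\begin{lemma}\label{lem:net}
Let $\Theta$ be a subset of the ball of radius $2$ in $\R^d$, let $0<\gamma,\delta\le1$, and let $b\ge1$. Let $(G_\theta)_{\theta\in\Theta}$ be Gaussian vectors, each with at least $2d$ covariance eigenvalues of size at least $\gamma^2$. Suppose that $\theta\mapsto G_\theta$ is $b$-Lipschitz with probability at least $1-\delta$. Then $\inf_\theta\|G_\theta\|\ge\tau:=\delta\gamma^2/(20b)$ with probability at least $1-2\delta$.
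\end{lemma}
\begin{proof}
The set $\Theta$ has a $(\tau/b)$-net of size at most $(5b/\tau)^d$. At each net point, $\Pr(\|G_\theta\|\le2\tau)\le(2\tau/\gamma)^{2d}$. The product of these two bounds is $\delta^d\le\delta$. The Lipschitz bound extends the estimate from the net to $\Theta$.
\end{proof}

We always take $\delta=K^{-C}$. Our maps $G_\theta$ are linear or bilinear in $\theta$, and Markov's inequality gives $b\lesssim1$.

\begin{lemma}\label{lem:sketch}
Under Assumption~\ref{as:quant}, with probability at least $1-1/(4K)$, we have $\sigma_{\min}(\Omega)\gtrsim1$, and both $U$ and $U'$ satisfy
\begin{equation}\label{eq:sketch}
\|U\|\lesssim1,\qquad\sigma_r(U^\top W)\gtrsim1,\qquad\sigma_{20r}(U^\top\Sigma(c)U)\gtrsim\|c\|\ \text{ for all }c .
\end{equation}
\end{lemma}
\begin{proof}
The bound on $\|U\|$ follows from Markov's inequality. Let $u_1,\dots,u_{2k}$ be the columns of $[U,U']$. For a unit vector $\theta=(\theta_1,\dots,\theta_{2k})\in(\R^{r+1})^{2k}$, put $G_\theta=(I-P_Y)\sum_i\Sigma(\theta_i)u_i$. By~\eqref{eq:div} applied to the largest $\theta_i$, its covariance has $320r^2-r\ge4k(r+1)$ eigenvalues $\gtrsim1$. Lemma~\ref{lem:net} gives $\inf_\theta\|G_\theta\|\gtrsim1$. Together with $\sigma_r(W)\ge1/K$ and $\|\Omega\|\lesssim1$, this gives $\sigma_{\min}(\Omega)\gtrsim1$. Taking $G_\theta=U^\top W\theta$ gives the second bound in~\eqref{eq:sketch}.

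Finally, split $U=[U_1,U_2]$ into $20r$ and $43r$ columns. The bound on $\Omega$ implies that $\|\Sigma(c)U_1g\|\gtrsim1$ for all unit vectors $c,g$. Condition on any $U_1$ of norm $\lesssim1$ with this property. Since $43r\ge2(21r+1)$, Lemma~\ref{lem:net} applies to $G_{(c,g)}=U_2^\top\Sigma(c)U_1g$. So the submatrix $U_2^\top\Sigma(c)U_1$ has $20r$ singular values $\gtrsim\|c\|$. The same argument applies to $U'$.
\end{proof}

Quadratic forms whose combinations have high rank are known to behave like independent variables; see, e.g.,~\cite{AH}. We need a version with polynomial bounds. Introduce formal variables $\lambda=(\lambda_1,\dots,\lambda_r)$ of weight one and $\xi=(\xi_0,\dots,\xi_r)$ of weight two. Below, $\mu$ and $\nu$ are multi-indices. All polynomials have bounded degree. Hence products, derivatives and linear substitutions of norm $\lesssim1$ cost only factors $\lesssim1$ in norm estimates.

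\begin{lemma}\label{lem:free}
Suppose that Assumption~\ref{as:gen} holds, or that $r\geq4$ and~\eqref{eq:sketch} holds. Then there is a linear map $\rho$ with the following properties. It sends forms of degree $i\in\{0,1,2\}$ in $u$ to polynomials in $(\lambda,\xi)$ that are homogeneous of weight $i$, and $\rho(1)=1$. Moreover,
\begin{equation}\label{eq:free}
\Big\|\sum_{\mu,\nu}\rho(\psi_{\mu\nu})\,\lambda^\mu\xi^\nu\Big\|\lesssim\Big\|\sum_{\mu,\nu}\psi_{\mu\nu}\,\ell^\mu q^\nu\Big\|
\end{equation}
whenever each $\psi_{\mu\nu}$ has degree at most $2$ and each product on the right has degree at most $8$.
\end{lemma}
\begin{proof}
Under Assumption~\ref{as:gen}, we use the Cohen--Macaulay property of polynomial rings~\cite[Section~2.3]{Stu}. It states that $k$ forms of positive degree in $k$ variables with no common nonzero complex root are algebraically independent, and that the polynomial ring is a free module over the algebra they generate, with a homogeneous basis containing $1$. Let $\rho$ extract the coefficient of $1$, with $(\ell,q)$ renamed $(\lambda,\xi)$. This map is linear over $\R[\ell,q]$, and it is bounded on the finite-dimensional space of polynomials of degree at most $8$. This proves~\eqref{eq:free}.

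Now assume~\eqref{eq:sketch}. Change variables so that $u=(a,v)\in\R^r\times\R^{k-r}$, where $a=\ell(u)$ and $v$ gives orthonormal coordinates on $\ker\ell$. This substitution and its inverse have norm $\lesssim1$. Write $\tilde q_t(v)=q_t(0,v)=\frac12v^\top S_tv$ and $S(c)=\sum_{t=0}^rc_tS_t$. Then
\begin{equation}\label{eq:S}
\sigma_{18r}(S(c))\gtrsim\|c\| .
\end{equation}
Call a polynomial in $v$ \emph{reduced} if it has degree at most $2$ and its Hessian is orthogonal to every $S_t$. Each polynomial $\psi$ of degree at most $2$ in $u$ can be written uniquely as
\[
\psi=F(\ell,q)+\beta_0(v)+\sum_{i=1}^ra_i\beta_i(v),
\]
where $F$ has weight at most $2$, $\beta_0$ is reduced with $\beta_0(0)=0$, and $\beta_1,\dots,\beta_r$ are linear forms. Define $\rho(\psi)=F(\lambda,\xi)$.

The polynomial on the right of~\eqref{eq:free} becomes $\Psi=\sum_{\mu,\nu}a^\mu q^\nu g_{\mu\nu}(v)$, with each $g_{\mu\nu}$ reduced and each term of degree at most $8$. The coefficients on the left are the numbers $g_{\mu\nu}(0)$. So it suffices to prove that $\|g_{\mu\nu}\|\lesssim\|\Psi\|$. The coefficient of $a^\mu$ in $\Psi$ is $\sum_\nu\tilde q^\nu g_{\mu\nu}$, plus terms involving $g_{\mu'\nu}$ with $|\mu'|<|\mu|$. Induction on $|\mu|\le8$ therefore reduces the lemma to the following claim.

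\emph{Claim: if the $g_\nu$ are reduced, each $\tilde q^\nu g_\nu$ has degree at most $8$, and $\tilde\Psi=\sum_\nu\tilde q^\nu g_\nu$ has norm $\epsilon$, then $\|g_\nu\|\lesssim\epsilon$ for all $\nu$.}

Call two vectors \emph{conjugate} if they are orthogonal with respect to every $S_t$. Given at most six vectors and an index $i$, there are vectors $b,b'$ of norm $\lesssim1$, conjugate to the given ones, such that
\begin{equation}\label{eq:pair}
b^\top S_tb'=\mathbf 1\{t=i\}\qquad(0\le t\le r).
\end{equation}
To see this, let $\Pi$ project onto the vectors conjugate to the given ones. By~\eqref{eq:S}, the matrix $\Pi S(c)\Pi$ has $18r-12(r+1)\ge2(r+1)$ singular values $\gtrsim\|c\|$. Apply Lemma~\ref{lem:net} to $G_c=\Pi S(c)\Pi g$ with $g$ standard Gaussian. This yields $b=\Pi g$ of norm $\lesssim1$ with $\sigma_{\min}[\Pi S_0b,\dots,\Pi S_rb]\gtrsim1$. We then solve the linear system~\eqref{eq:pair} for $b'\in\ran\Pi$.

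Fix $\nu$ with $j=|\nu|\le3$, and let $v,v'$ be conjugate unit vectors. Choose successive pairs $(b_1,b_1'),\dots,(b_j,b_j')$ as in~\eqref{eq:pair}, using the index $t$ exactly $\nu_t$ times. Take each pair conjugate to $v$, to $v'$ and to the earlier pairs. Put $\partial=\prod_i\partial_{b_i}\partial_{b_i'}$.

When a product is differentiated at the origin, each factor $\tilde q_t$ must receive exactly two derivatives. It contributes zero unless these form a pair $(b_i,b_i')$ with index $t$. Hence
\[
\partial_v\partial\tilde\Psi(0)=\nu!\,\partial_vg_\nu(0),\qquad\partial_v\partial_{v'}\partial\tilde\Psi(0)=\nu!\,v^\top Ov',\qquad\text{where }O=\nabla^2g_\nu .
\]
Both left-hand sides are $\tO(\epsilon)$. Every unit vector $v$ has a conjugate unit vector, so the first identity bounds the linear part of $g_\nu$. The second shows that for every $v$ there is $c_v\in\R^{r+1}$ with
\[
Ov=S(c_v)v+\tO(\epsilon\|v\|).
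\]
By Lemma~\ref{lem:net} and~\eqref{eq:S}, there are vectors $v_0,\dots,v_{2k}$ of norm $\lesssim1$ such that $[v_1,\dots,v_{2k}]^\top$ and each $[S_0v_0,\dots,S_rv_0,S_0v_i,\dots,S_rv_i]$, $i\ge1$, have $\sigma_{\min}\gtrsim1$. Linearity of $O$ gives
\[
S(c_{v_0+v_i}-c_{v_0})v_0+S(c_{v_0+v_i}-c_{v_i})v_i=\tO(\epsilon).
\]
So $c_{v_i}=c_{v_0}+\tO(\epsilon)$ for all $i$, and therefore $O=S(c_{v_0})+\tO(\epsilon)$. Since $O$ is orthogonal to every $S_t$, we get $O=\tO(\epsilon)$.

For $|\nu|=4$, the polynomial $g_\nu$ is constant. Thus all nonconstant parts are $\tO(\epsilon)$, and $\sum_\nu g_\nu(0)\tilde q^\nu=\tO(\epsilon)$. Apply the operator $\partial$ built from $|\nu|\le4$ mutually conjugate pairs, now without $v,v'$. This extracts $\nu!\,g_\nu(0)$ and proves the claim.
\end{proof}

The next lemma is the key step. It says that the law of $(h,s)$ satisfies no nontrivial integration by parts identity of a certain shape. In its statement, a test polynomial $\phi(h,s)$ is differentiated with $h$ and $s$ regarded as independent variables, of weights one and two. It is then evaluated at $s=(h_0^2,\dots,h_r^2)$.

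\begin{lemma}\label{lem:stein}
Let $r\ge4$ and let $\pi$ satisfy~\eqref{eq:mom}. Let $A_0$ be a quadratic form in $h$, let $A_1,\dots,A_r$ be cubic forms, and let $E_{ab}=E_{ba}$ be quartic forms. Let $D_0,\dots,D_r\in\spn\{h_i^2h_j^2:0\le i,j\le r\}$. Define
\[
\Lambda(\phi)=\E\Big[A_0\phi+\sum_{a=1}^rA_a\partial_{h_a}\phi+\sum_{t=0}^rD_t\partial_{s_t}\phi+\sum_{a,b=1}^rE_{ab}\partial_{h_a}\partial_{h_b}\phi\Big].
\]
If $|\Lambda(\phi)|\le\epsilon\|\phi\|$ for all $\phi$ of weight at most $8$, then $\|A_0\|\lesssim\epsilon$.
\end{lemma}
\begin{proof}
We test with polynomials that vanish on the support of $(h,s)$. First take
\[
\phi=(h_a^2-s_a)(h_b^2-s_b)E_{ab}(h).
\]
It vanishes there together with its first derivatives. Since $0\le h_ah_b\le1$,
\[
\Lambda(\phi)=8\,\E[h_ah_bE_{ab}^2]\ge8\,\E[(h_ah_bE_{ab})^2]\ge8\|E_{ab}\|^2/K .
\]
As $\|\phi\|\lesssim\|E_{ab}\|$, we get $E_{ab}=\tO(\epsilon)$. From now on, the second-order term contributes only $\tO(\epsilon\|\phi\|)$.

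Next take $\phi=(h_a^2-s_a)(2h_aA_a-D_a)$, and then $\phi=(e^\top h-1)\sum_{a\ge1}A_a$. Up to the second-order term, $\Lambda(\phi)$ equals $\E(2h_aA_a-D_a)^2$ in the first case and $\E(\sum_{a\ge1}A_a)^2$ in the second. By~\eqref{eq:mom},
\begin{equation}\label{eq:tangent}
2h_aA_a=D_a+\tO(\epsilon)\quad(1\le a\le r),\qquad\qquad\sum_{a=1}^rA_a=\tO(\epsilon).
\end{equation}
Fix $a\ge1$ and write
\[
D_a=d_0h_0^4+h_0^2\sum_{i\ge1}d_ih_i^2+\sum_{1\le i\le j}d_{ij}h_i^2h_j^2 .
\]
Expand this in $h_1,\dots,h_r$. By~\eqref{eq:tangent}, every monomial not containing $h_a$ has coefficient $\tO(\epsilon)$. Since $r\geq4$, each $i\ne a$ belongs to a triple $i,j,l$ of distinct indices different from $a$. The coefficients of $h_i^2h_jh_l$ and $h_i^3h_j$ are $12d_0+2d_i$ and $4d_0+2d_i$. So $d_0$ and all $d_i$ with $i\ne a$ are $\tO(\epsilon)$. The same then holds for $d_{ij}$ with $i,j\ne a$. The remaining terms of $D_a$ are divisible by $h_a^2$, and~\eqref{eq:tangent} gives
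\[
A_a=h_a\Big(\alpha_ah_0^2+\sum_{i=1}^r\alpha_{ai}h_i^2\Big)+\tO(\epsilon)
\]
for some numbers $\alpha_a,\alpha_{ai}$.

Now sum over $a$. For distinct $i,j,l$, the coefficient of $h_ih_jh_l$ shows that $\alpha_i+\alpha_j+\alpha_l=\tO(\epsilon)$. The four triples among any four indices give an invertible linear system, so all $\alpha_a$ are $\tO(\epsilon)$. The monomials $h_ah_i^2$ are distinct, so all $\alpha_{ai}$ are $\tO(\epsilon)$ as well. Thus $A_a=\tO(\epsilon)$ for $a\ge1$.

Finally take $\phi=A_0(h)$, which does not depend on $s$. We obtain $\E A_0^2\lesssim\epsilon\|A_0\|$, and~\eqref{eq:mom} completes the proof.
\end{proof}

\begin{lemma}\label{lem:cond}
Conditions (C1)--(C3) hold under Assumption~\ref{as:gen}, under Assumption~\ref{as:reg}, and under Assumption~\ref{as:quant} on the event of Lemma~\ref{lem:sketch}.
\end{lemma}
\begin{proof}
We begin with the two Gaussian settings. In both, \eqref{eq:mom} holds and $\sigma_{\min}(\Omega)\gtrsim1$. Exponential tilting of a Gaussian gives
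\begin{equation}\label{eq:tilt}
\E\big[xx^\top\exp(u^\top U^\top x)\big]
=\E\Big[\big(R(hh^\top)+Whv^\top+vh^\top W^\top+vv^\top\big)\exp\big(h^\top\ell(u)+s^\top q(u)\big)\Big],
\end{equation}
where $v=\Sigma(s)Uu$. Up to factorials, the Taylor coefficients of degree at most $8$ on the left are the images under $T$ of the unit vectors.

\emph{Condition (C1).} Let $Q\in\Sy^m$ and $\epsilon=\|T^*Q\|$. Take the inner product of~\eqref{eq:tilt} with $Q$. The resulting Taylor polynomial of degree $8$ has norm at most $\epsilon$. The factor in front of the exponential on the right becomes
\[
A_0(h)+2h^\top W^\top Q\,\Sigma(s)Uu+u^\top U^\top\Sigma(s)Q\Sigma(s)Uu,\qquad A_0(h)=h^\top(R^*Q)h .
\]
The map $\rho$ of Lemma~\ref{lem:free} turns this polynomial in $u$ into
\[
A_0+\sum_aA_a\lambda_a+\sum_tD_t\xi_t+\sum_{a,b}E_{ab}\lambda_a\lambda_b .
\]
Here $A_1,\dots,A_r$ are bilinear in $(h,s)$, and $D_t,E_{ab}$ are quadratic forms in $s$. So they have the shape required in Lemma~\ref{lem:stein}.

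Expand the exponential, truncate at degree $8$, and apply~\eqref{eq:free}. This shows that all coefficients of weight at most $8$ of the power series
\[
(\lambda,\xi)\mapsto\Lambda\big(\exp(h^\top\lambda+s^\top\xi)\big)
\]
are $\tO(\epsilon)$. These coefficients are the numbers $\Lambda(h^\mu s^\nu)/(\mu!\,\nu!)$. Lemma~\ref{lem:stein} now gives $\|R^*Q\|_F\lesssim\|T^*Q\|$ for every $Q$. Hence $T^*Q\mapsto R^*Q$ is a well-defined linear map of norm $\lesssim1$. Extend it by zero on $(\ran T^*)^\perp$ and call it $X^*$. Then $R=TX$. The same argument applies to $T'$.

\emph{Condition (C2).} Let $V=\ran[\Sigma_0U,\dots,\Sigma_rU]$, and define $V'$ from $U'$ in the same way. Let $\mathcal V$ be spanned by the matrices $yv^\top+vy^\top$ with $y\in Y+V$ and $v\in V$. By~\eqref{eq:tilt},
\[
\ran T\subseteq\ran R+\mathcal V,\qquad\ran L\subseteq Y+V,\qquad\ran L'\subseteq Y+V'.
\]
Suppose that $y$ is within $\epsilon$ of both $y_1+v\in Y+V$ and $y_2+v'\in Y+V'$. Then $\|y_1-y_2+v-v'\|\le2\epsilon$. Since $\sigma_{\min}(\Omega)\gtrsim1$, we get $v=\tO(\epsilon)$, and hence $\dist(y,Y)\lesssim\epsilon$.

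\emph{Condition (C3).} Let $Z=WB'W^\top\in\mathcal Z$ and $\epsilon=\dist(Z,\ran T)$. Then
\begin{equation}\label{eq:Z}
WB'W^\top=WBW^\top+\Sigma(b)+Z_1+\Delta,\qquad b=(e^\top Be,\diag(B)),
\end{equation}
for some $B\in\Sy^r$, $Z_1\in\mathcal V$ and $\|\Delta\|_F\le\epsilon$. Apply this identity to the first column $u'$ of $U'$. It shows that $\Sigma(b)u'$ is within $\tO(\epsilon)$ of $Y+V$. The bound on $\Omega$ then gives $b=\tO(\epsilon)$.

Let $\Omega_1$ consist of the first $r$ rows of $\Omega^\dagger$, so that $\Omega_1W=I$ and $\Omega_1V=0$. Multiplying~\eqref{eq:Z} by $\Omega_1$ and $\Omega_1^\top$ gives $B'=B+\tO(\epsilon)$. In particular, $\diag(B')=\tO(\epsilon)$. Set the diagonal of $B'$ to zero, and add half of its former trace to each of the entries $(1,2)$ and $(2,1)$. This preserves $e^\top B'e=0$ and produces an element of $\mathcal H$ within $\tO(\epsilon)$ of $Z$.

\emph{Regions.} Under Assumption~\ref{as:reg}, $Tc=T'c=R(\sum_ic_iB_i)$. The map $c\mapsto\sum_ic_iB_i$ has a right inverse of norm at most $\sqrt K$, which gives (C1). We have $\ran L\subseteq Y$, which gives (C2). For (C3), equation~\eqref{eq:Z} holds with $Z_1=0$. Its entry $(1,1)$ gives $|b_0|\le\epsilon$. Multiplying it by $I-P_Y$ then gives $b=\tO(\epsilon)$. We finish as above, with $W^\dagger$ in place of $\Omega_1$.
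\end{proof}

\begin{theorem}\label{th:spaces}
Let one of Assumptions~\ref{as:quant}, \ref{as:gen} and~\ref{as:reg} hold, and let $n\ge K^C$. With probability at least $1-1/(2K)$,
\[
\|P_{\hat Y}-P_Y\|+\|P_{\hat{\mathcal G}}-P_{\mathcal G}\|\lesssim n^{-1/2}.
\]
\end{theorem}
\begin{proof}
In the Gaussian settings, condition on $U,U'$ for which Lemma~\ref{lem:cond} applies. The pixels are independent, so
\[
\E\|\hat T-T\|_F^2\le\frac1{n^2}\sum_j\E\big[\|f_j\|^2\|x_j\|^4\big]\lesssim\frac1n ,
\]
and similarly for $\hat T'$. Markov's inequality gives (C4) with probability at least $1-1/(4K)$. Lemma~\ref{lem:stab} concludes the proof.
\end{proof}

\subsection{Discussion on the Recovery Guarantees}\label{sec:disc}

\paragraph{No purity is required}
For the uniform law on the simplex, write $h=g/(e^\top g)$, where $g$ has independent standard exponential entries. Since $h$ is independent of $e^\top g$, a form $\psi$ of degree $d\le6$ satisfies $\E\psi(h)^2=\E\psi(g)^2/\E(e^\top g)^{2d}$. Expanding $\psi$ in Laguerre polynomials shows that this is at least $r^{-C}\|\psi\|^2$.

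Now take any copy of the simplex, shrunk by a factor $\tau$ and placed inside it. Suppose that $\pi$ dominates $\tau$ times the uniform law on this copy. By a linear change of variables, \eqref{eq:mom} holds once $K\ge(r/\tau)^C$. So the bounds remain polynomial even if all abundances of all pixels lie within $r^{-10}$ of $1/r$.

\paragraph{Typical covariances are sufficiently different}
Condition~\eqref{eq:div} holds after a small random perturbation of the kind used in~\cite{GHK}. Let $m\ge1300r^2$. Perturb the off-diagonal band entries of each $\Sigma_t$ symmetrically by independent $\mathcal N(0,\tau^2)$ variables, with $\tau\geq1/K$. Consider an off-diagonal block of $\Sigma(c)$ with $320r^2$ columns and $960r^2$ rows. For unit vectors $c,g$, the product of this block with $g$ is Gaussian with covariance $\tau^2I$. Lemma~\ref{lem:net} gives~\eqref{eq:div}, with $K^C$ in place of $K$, with probability at least $1-1/K$.

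The algebraic conditions of Assumption~\ref{as:gen} hold for generic $(W,\Sigma_1,\dots,\Sigma_r)$ when
\[
m\ge4r^2+7r+3,
\]
for any fixed $\Sigma_0$ that is positive definite on the bands. Both conditions are Zariski open, so one example of each suffices. For the roots, take $\ell_t=u_t$ and $q_t=u_{r+t}^2$ for $t\ge1$. For $\Omega$, let its $r+2kr$ columns not involving $\Sigma_0$ vanish on the $2k$ selected bands and be independent on the other $m-1-2k\geq r+2kr$ bands.

The covariance condition of Assumption~\ref{as:reg} holds generically, for some $K$, as soon as $m\ge r+1$. This is true even when $\Sigma_t=v_tv_t^\top$ has rank one. Indeed, for a nonzero $u\in Y^\perp$, the vectors $\Sigma_tu=(v_t^\top u)v_t$ are generically independent.

\section{A Two-step Algorithmic Pipeline}\label{sec:algo}

\paragraph{Step 1 - Solve the convex model}
Form the quadratic forms~\eqref{eq:convex}. Compute $\hat Y$ and an orthonormal basis $\hat G_1,\dots,\hat G_r$ of $\hat{\mathcal G}$.

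\paragraph{Step 2 - Compute the basis vectors}
We use simultaneous diagonalization, as in Jennrich's algorithm~\cite{LRA}. Draw independent standard Gaussian vectors $\hat g,\hat g'$ in $\hat Y\cap e_1^\perp$, and set
\[
\hat J=[\hat G_1\hat g,\dots,\hat G_r\hat g],\qquad\hat J'=[\hat G_1\hat g',\dots,\hat G_r\hat g'].
\]
The columns of $\hat W$ are the eigenvectors of $(\hat J'\hat J^\dagger)^\top$ with nonzero eigenvalues, scaled to have first entry one.

\begin{theorem}\label{th:main}
There is a universal constant $C$ with the following property. Let one of Assumptions~\ref{as:quant}, \ref{as:gen} and~\ref{as:reg} hold, and let $n\ge K^C$. With probability at least $1-1/K$,
\[
\|W-\hat W\Pi\|\le\frac{K^C}{\sqrt n}\qquad\text{for some permutation matrix }\Pi .
\]
The pipeline makes one pass over the data, followed by a fixed number of matrix inversions and eigendecompositions. Its cost is linear in $n$ and polynomial in $m$ and the number $N$ of features. In the two Gaussian settings, $N=\binom{k+8}{8}=O(r^8)$.
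\end{theorem}
\begin{proof}
The statement on the cost follows from the description of the pipeline. For the error, condition on the event of Theorem~\ref{th:spaces}, and put $\eta=n^{-1/2}$. There is an orthonormal basis $G_1,\dots,G_r$ of $\mathcal G$ with $G_i=\hat G_i+\tO(\eta)$.

Let $A=(W^\dagger)^\top=[a_1,\dots,a_r]$, so that $a_0=P_Ye_1=Ae$. We have $\langle a_ta_t^\top,WBW^\top\rangle=B(t,t)$. Hence $\mathcal G$ is spanned by the matrices
\[
P_{\mathcal Z}(a_ta_t^\top)=a_ta_t^\top-\tau_ta_0a_0^\top,\qquad1\le t\le r,
\]
for suitable numbers $\tau_t$. Their combination with coefficients $c$ is $A(\Diag(c)-(\tau^\top c)ee^\top)A^\top$, whose norm is both $\lesssim\|c\|$ and $\gtrsim\|c\|$. So $G_i=\sum_t\Gamma(t,i)P_{\mathcal Z}(a_ta_t^\top)$ for a matrix $\Gamma$ with $\|\Gamma\|,\|\Gamma^{-1}\|\lesssim1$.

Realize $\hat g,\hat g'$ as projections of two standard Gaussian vectors of $\R^m$. Let $g,g'$ be the projections of the same vectors onto $Y\cap e_1^\perp$. The projector onto this space is $P_Y-a_0a_0^\top/\|a_0\|^2$, so it differs from the one for $\hat Y$ by $\tO(\eta)$. Since $a_0^\top g=0$,
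\[
J:=[G_1g,\dots,G_rg]=A\Diag(A^\top g)\Gamma ,
\]
and similarly for $J'$. Therefore
\[
(J'J^\dagger)^\top=W\Diag(\theta)W^\dagger,\qquad\theta_t=\frac{a_t^\top g'}{a_t^\top g}.
\]
The vector $A^\top g$ is Gaussian on $e^\perp$, and its covariance eigenvalues on that space are $\gtrsim1$. Since $r\ge3$, any two of its entries have a joint covariance with eigenvalues $\gtrsim1$. Use the bound on the Gaussian density, first for $g$ and then for $g'$ given $g$. With probability at least $1-1/(2K)$, the two underlying Gaussian vectors have norm $\lesssim1$ and, for all $i\ne t$,
\[
|a_t^\top g|\gtrsim1,\qquad|a_t^\top g'|\gtrsim1,\qquad|(a_t^\top g')(a_i^\top g)-(a_i^\top g')(a_t^\top g)|\gtrsim1 .
\]
On this event $\sigma_r(J)\gtrsim1$, so $\hat J'\hat J^\dagger=J'J^\dagger+\tO(\eta)$. Moreover, the numbers $0,\theta_1,\dots,\theta_r$ are at mutual distances $\gtrsim1$.

Around each $\theta_t$, draw a circle whose radius is a third of the least of these distances. On these circles, the resolvent of $W\Diag(\theta)W^\dagger$ has norm $\lesssim1$. For $n\ge K^C$, the perturbed matrix thus has exactly one eigenvalue inside each circle, and the corresponding spectral projector changes by $\tO(\eta)$. These eigenvalues are real, because the matrix is real. They are its only nonzero eigenvalues, because its rank is at most $r$. Applying the perturbed projector to $w_t$ gives an eigenvector $w_t+\tO(\eta)$. Its first entry is $1+\tO(\eta)$, so rescaling preserves the bound.
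\end{proof}

\begin{remark}
The rate $n^{-1/2}$ is optimal. If $H$ and all covariances were revealed, estimating $W$ would be a Gaussian linear regression with bounded regressors. Its minimax error is already of order at least $n^{-1/2}$ when $\Sigma_0\ne0$.
\end{remark}

\section{Conclusion}

We showed that materials that vary in sufficiently different ways can be unmixed without pure pixels, without scattering, and without a prior on the abundances. The NCM is then identifiable, and a convex self-dictionary model recovers its basis vectors in polynomial time. The gain from averaging that motivates SSNMF is obtained from all $n$ pixels, at any level of variability and noise.

These guarantees are stochastic, so they do not cover the adversarial noise of~\cite{Pan}. They require $r$ to be known and the variations of different materials to be uncorrelated. For i.i.d.\ pixels, we have proved identifiability for $r\geq3$ but the algorithmic guarantee only for $r\ge4$. In that setting the method uses moments of order ten, our exponents are large, and we have run no experiments. The version based on regions uses only second moments and is the more likely candidate for practical use.

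\end{document}
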